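# A sharp design condition for wavelet regression and additive models on a mesh

Claude

*Autonomous unpublished manuscript*

## Abstract

The `waveMesh` estimator of Haris, Simon and Shojaie fits an $\ell_1$-penalized wavelet expansion on a regular mesh and interpolates it to irregularly spaced covariates. We ask how irregular the covariates may be. For every bounded design density $\pi$ that is positive almost everywhere, we find the exact order of the worst-case prediction risk over Besov balls, even with oracle tuning. The estimator keeps its uniform-design rate if and only if $\int\pi^{-\theta}<\infty$, for an explicit $\theta\le1$ determined by the ball. It does so over all the balls if and only if $\int1/\pi<\infty$. For fixed designs, a moment of the spacings replaces the usual eigenvalue condition. For rescaled normal covariates the rate is only $n^{-1/2}$, up to logarithms. We also establish adaptive rates for high-dimensional additive models whose covariate densities are not bounded below.

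## 1 Introduction

We study the estimation of a regression function from data $y_i=f^0(x_i)+\varepsilon_i$ $(i=1,\dots,n)$. The covariates lie in $[0,1]$ or $[0,1]^p$, and the errors are independent $N(0,\sigma^2)$ variables, independent of the covariates. Classical wavelet shrinkage needs equally spaced covariates. Haris et al. (2018) removed this restriction with `waveMesh`, a lasso with design matrix $RW^\top$. Here $W$ is the discrete wavelet transform on a mesh of size $K$, and $R$ interpolates linearly from the mesh to the data.

Their univariate risk bound has the near-minimax order $(\log K/n)^{2s/(2s+1)}$, but its proof divides by the smallest eigenvalue of $R^\top R$. This eigenvalue is zero if $K>n$ or if two adjacent mesh cells are empty. At their default mesh $K=2^{\lceil\log_2n\rceil}$, this happens with probability tending to one, even for uniform covariates. The bound therefore does not tell us on which irregular designs the method works.

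Other work gives partial guidance. Bunea et al. (2007) prove adaptivity of the lasso when the design density is bounded below. Kerkyacharian and Picard (2004) allow Muckenhoupt weights, and Kohler (2003) allows general designs, but both adapt the basis to the design. Negative moments of the density appear in minimax theory for *unweighted* loss, which requires estimating $f^0$ where data are scarce (Chesneau, 2007; Antoniadis et al., 2014). Prediction error makes no such demand. The lasso is known to be slow on specially constructed matrices (Dalalyan et al., 2017; Pathak and Ma, 2024), and Bellec (2018) shows that compatibility is necessary for fast rates over sparse signals of unrestricted size. To our knowledge, no condition on the design density has been shown to be both necessary and sufficient for a wavelet lasso.

In this paper we give such a condition, with no continuity or doubling assumption on the density. Heuristically, where the density is $\pi$, the estimator soft-thresholds at $\lambda/\pi$, so each retained coefficient costs $\lambda^2/\pi$. We prove matching upper and lower bounds of the order this suggests, although the Gram matrix is singular. The upper bound extends to additive models with many covariates. Yao and Zhang (2020) obtain adaptive rates there for Sobolev components, using a group lasso and conditions on the population design. Our result covers Besov components and densities with essential infimum zero on every interval.

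Section 2 describes the estimator, Section 3 states the main results, and Section 4 treats examples. Section 5 concludes. All proofs are in the appendices.

## 2 Methodology

### 2.1 Background on `waveMesh`

Fix compactly supported orthonormal father and mother wavelets $\Phi,\Psi\in C^r$, where $\Psi$ has $r\ge2$ vanishing moments. Let $\mathcal D_j$ be the set of dyadic intervals $(k2^{-j},(k+1)2^{-j}]\subset(0,1]$, and let $\Psi_I$ be the periodized wavelet indexed by $I$. Put $K=2^J$ and $\mathcal D=\bigcup_{0\le j<J}\mathcal D_j$.

For $I\in\mathcal D$, let $\psi_I$ interpolate linearly the values
$$\psi_I(k/K)=\sqrt K\,W_{I,k}=\int\Psi_I\{(k+u)/K\}\Phi(u)\,du\qquad(k=1,\dots,K),$$
and be constant on $[0,1/K]$. Write $\mu_n$ for the empirical measure of the design, and $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for its $L^2$ norm and inner product. The `waveMesh` estimator $\hat f_\lambda$ minimizes
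$$\tfrac12\|y-f\|_n^2+\lambda\|\beta\|_1\qquad\text{over } f=\alpha+\sum_{I\in\mathcal D}\beta_I\psi_I. \tag{1}$$
The tuning parameter of Haris et al. is $n\lambda/\sqrt K$. Additive `waveMesh` solves (1) with one copy of the dictionary for each covariate.

We use the following standard properties. Here $m_K$ is the uniform distribution on the mesh, and $A$ is an integer depending only on the wavelet.

- **(W1)** The function $\psi_I$ vanishes outside the closed arc $I^*$ (mod 1) concentric with $I$ of length $\min(1,A|I|)$. It is bounded by $A|I|^{-1/2}$ and has Lipschitz constant at most $A|I|^{-3/2}$ on $[0,1]$.
- **(W2)** The $\psi_I$ and the constant 1 are orthonormal in $L^2(m_K)$. Before periodization, the discrete wavelets annihilate polynomials of degree less than $r$.
- **(W3)** For $Q\in\mathcal D$, the span of 1 and $\{\psi_I:|I|>|Q|\}$, restricted to $Q$, has dimension at most $A$. This holds because the interpolated father wavelets at the level of $Q$ span the same space.

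### 2.2 Measuring irregularity

Let $\Delta_0,\dots,\Delta_n$ be the lengths of the pieces into which the design cuts $[0,1]$. For $0<\theta\le1$, define
$$G_\theta=\Big(n^\theta\sum_i\Delta_i^{1+\theta}\Big)^{1/\theta},\qquad B=K\max_k\mu_n\big([\tfrac{k-1}K,\tfrac kK]\big).$$
The first quantity measures gaps, and $G_1$ is the normalized Greenwood statistic. The second measures crowding. We always have $G_\theta\ge1/2$ and $B\ge1$. For a function $w\ge0$ we write $\|w\|_\theta=(\int_0^1w^\theta)^{1/\theta}$.

## 3 Theoretical results

Let $1\le q\le\infty$ and $\max(1/2,1/q)<s<r$, and put
$$\zeta=s+\frac12-\frac1q,\qquad \tau=\frac2{2s+1},\qquad \theta=\frac{s-1/2}{\zeta}=\frac{1-\tau}{1-\tau/q}.$$
With $b_j=(\int f\Psi_I)_{I\in\mathcal D_j}$, the unit ball of the periodic Besov space $B^s_{q,q}$ is
$$\mathcal B^s_q=\Big\{f:\ \Big|\int f\Big|+\big\|(2^{j\zeta}\|b_j\|_q)_{j\ge0}\big\|_q\le1\Big\}.$$
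For Hölder balls $(q=\infty)$ we have $\theta=(2s-1)/(2s+1)$. For Sobolev balls $(q=2)$ we have $\theta=1-1/(2s)$, and for $q=1$ we have $\theta=1$.

Unless stated otherwise, $c,C>0$ depend only on the wavelet, $s$, $q$ and $\sigma$. The constant $c_0$ depends only on the wavelet, and $n\ge3$. Our first result holds for every design.

**Theorem 1.** *Let $x_1,\dots,x_n$ be fixed, $\sqrt n\le K\le2n$ and $\lambda\ge c_0\sigma\sqrt{B\log n/n}$. For each $f^0\in\mathcal B^s_q$, with probability at least $1-n^{-2}$,*
$$\|\hat f_\lambda-f^0\|_n^2\le C\min\big(\lambda^{2-\tau}G_\theta^{1-\tau},\ \lambda\big)+CB/K.$$

If $B$ and $G_\theta$ are bounded and $K\gtrsim n/\log n$, the smallest allowed $\lambda$ gives the rate $(\log n/n)^{2s/(2s+1)}$. This choice does not depend on $(s,q)$. Krieg and Sonnleitner (2020) similarly replace the largest gap by an average in noiseless Sobolev approximation.

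Now let the $x_i$ be independent with density $\pi$, and take the default mesh $K=2^{\lceil\log_2n\rceil}$. Define
$$\mathcal R_n(\pi)=\sup_{f^0\in\mathcal B_q^s}E\inf_{\lambda>0}\|\hat f_\lambda-f^0\|_n^2,\qquad \lambda_n=\frac{\sigma\log n}{\sqrt{n\log\log n}}.$$
The infimum is inside the expectation, so lower bounds on $\mathcal R_n$ apply to every rule for choosing $\lambda$. Our main result is the following.

**Theorem 2.** *Let $\pi$ be bounded and positive almost everywhere. With $c,C$ independent of $\pi$, and with infinite values allowed,*
$$c\,\|1/\pi\|_\theta^{1-\tau}\le\liminf_{n\to\infty}\frac{\mathcal R_n(\pi)}{\lambda_n^{2-\tau}}\le\limsup_{n\to\infty}\frac{\mathcal R_n(\pi)}{\lambda_n^{2-\tau}}\le C\,\|1/\pi\|_\theta^{1-\tau}.$$
*The upper bound is attained by $\lambda=3c_0\lambda_n$. In particular, `waveMesh` has its uniform-design rate over $\mathcal B^s_q$ if and only if $\int\pi^{-\theta}<\infty$. It has this rate for all admissible $(s,q)$ if and only if $\int1/\pi<\infty$.*

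Every density proportional to $1/(1+g)$, with $g\ge0$ integrable, meets the last condition. Such a density need not be doubling, and it may have essential infimum zero on every interval.

The theorem also identifies the logarithmic factor. Even for uniform covariates, the default mesh has the exact rate
$$\Big(\frac{\log^2n}{n\log\log n}\Big)^{2s/(2s+1)},$$
which is slower than the rate $(\log n/n)^{2s/(2s+1)}$ available on equally spaced data. The cause is crowded mesh cells. With $K\asymp n/\log n$ we have $B=O_P(1)$, and Theorem 1 restores the usual rate whenever $\int\pi^{-\theta}<\infty$.

For additive models, let the covariate vectors be independent with law $P$. In the next theorem, $B$ denotes a bound on the marginal densities of $P$. We assume that $P\ge\kappa P_0$ for some $\kappa>0$ and some product probability measure $P_0$ with marginal densities $\pi_1,\dots,\pi_p$. This covers independent covariates, and also joint densities bounded below.

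**Theorem 3.** *Let $f^0=\alpha+\sum_{k\in S^*}f_k(x_k)$, where $S^*\neq\emptyset$, $f_k\in\mathcal B^{s_k}_{q_k}$, and the pairs $(s_k,q_k)$ belong to a fixed finite admissible set. Let $\tilde f$ be obtained by interpolating each $f_k$ from the mesh, with $\sqrt n\le K\le2n$. Put $\Lambda=\log(np)$, and suppose*
$$\lambda\ge c_0\sigma\sqrt{(B+K\Lambda/n)\Lambda/n},\qquad \mathcal E:=\sum_{k\in S^*}\lambda^{2-\tau_k}\|1/\pi_k\|_{\theta_k}^{1-\tau_k}\le c.$$
*Then, with probability at least $1-3/n$, additive `waveMesh` satisfies*
$$\|\hat f_\lambda-f^0\|_n^2\le C\mathcal E+\min_{a\in\mathbb R}\|f^0-\tilde f-a\|_n^2.$$
*Here $c,C$ depend only on the wavelet, $\sigma$, $\kappa$ and the finite set. For independent covariates, the last term has expectation at most $CB|S^*|/K$.*

Compatibility is proved rather than assumed, and the only restriction on sparsity is that the bound itself be small. For example, suppose the covariates are independent, $B$ and the integrals $\int1/\pi_k$ are bounded, and $p$ is polynomial in $n$. Then $K\asymp n/\log n$ gives the rate $\sum_{k\in S^*}(\log n/n)^{2s_k/(2s_k+1)}$. For Sobolev components of equal smoothness, this is the minimax rate of Raskutti et al. (2012) up to a logarithm.

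## 4 Examples

When the condition of Theorem 2 fails, the loss can be polynomial. We consider a density with a zero, and the density $\pi_n(x)\propto n^{-(2x-1)^2}$ on $[0,1]$. The latter is a standard normal law restricted to the typical sample range $\pm\sqrt{2\log n}$ and rescaled. It models the rescaled normal covariates in the simulations of Haris et al.

**Theorem 4.** *(a) If $\pi(x)\asymp x^\gamma$ and $\gamma\theta>1$, then $\mathcal R_n(\pi)\asymp\lambda_n^{2-\gamma/(\gamma+\zeta)}$, with constants that may depend on $\pi$.*

*(b) For large $n$, we have $cn^{-1/2}(\log n)^{-2s-1}\le\mathcal R_n(\pi_n)\le Cn^{-1/2}\log n$.*

These losses are due to the estimator. Over Hölder balls, piecewise polynomial least squares on $n^{1/(2s+1)}$ equal bins has prediction risk $O(n^{-2s/(2s+1)})$ on every design.

One might hope that standardizing the columns removes the need for a design condition. At the usual penalty levels it does not.

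**Proposition 1.** *Let $K=n$ run through the powers of 4. There are a fixed $C^\infty$ function $f^0$ and designs with $B=O(1)$ for which the following holds. Replace the penalty in (1) by $\lambda\sum_Iv_I|\beta_I|$, with any $v_I\ge\|\psi_I\|_n$ and $\lambda\ge4\sigma\sqrt{\log n/n}$. Then $\|\hat f-f^0\|_n^2\ge cn^{-1/2}$ with probability tending to one.*

## 5 Conclusion

The prediction risk of `waveMesh` is governed by a negative moment of the design density, and is bounded in finite samples by a moment of the spacings. The method tolerates a singular interpolation matrix and very rough densities, but not regions where the density is too small. The same moments give adaptive rates for additive models.

Our characterization does not cover unbounded densities, or densities that vanish on a set of positive measure. Theorem 1 applies to these designs, but we do not claim that it is sharp for them.

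## A Proofs for univariate upper bounds

### A.1 Deterministic part

We begin with a standard lasso inequality, valid for any dictionary. Write $\bar\varepsilon$ for the mean error.

**Lemma 1.** *Suppose $|\langle\varepsilon-\bar\varepsilon,\psi_I\rangle_n|\le\lambda/2$ for all $I$. Suppose also that every $h=a+\sum\delta_I\psi_I$ satisfies*
$$\|\delta_S\|_1\le\tfrac14\|\delta\|_1+C\sqrt D\,\|h\|_n. \tag{2}$$
*Then every $\tilde f=\alpha+\sum\beta_I\psi_I$ satisfies*
$$\|\hat f_\lambda-f^0\|_n^2\le\|\tilde f-f^0\|_n^2+2\bar\varepsilon^2+8C^2\lambda^2D+4\lambda\|\beta_{S^c}\|_1.$$

*Proof.* Put $h=\hat f_\lambda-\tilde f$. The optimality conditions give
$$\langle\hat f_\lambda-f^0,h\rangle_n\le\langle\varepsilon,h\rangle_n+\lambda(\|\beta\|_1-\|\hat\beta\|_1).$$
Twice the left side equals $\|\hat f_\lambda-f^0\|_n^2+\|h\|_n^2-\|\tilde f-f^0\|_n^2$. On the right,
$$\langle\varepsilon,h\rangle_n\le\bar\varepsilon^2+\tfrac14\|h\|_n^2+\tfrac\lambda2\|\delta\|_1,\qquad \|\beta\|_1-\|\hat\beta\|_1\le2\|\delta_S\|_1-\|\delta\|_1+2\|\beta_{S^c}\|_1.$$
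Now apply (2) and $4C\lambda\sqrt D\|h\|_n\le8C^2\lambda^2D+\frac12\|h\|_n^2$. ∎

We prove (2) by constructing a dual function, as in the interpolating-vector method of Ortelli and van de Geer (2021). Our construction moves the mass of each wavelet a short distance, to places where the design is dense.

Let $\eta$ be a negative power of 2, fixed in the next lemma. If $\eta|I|\ge1/K$, let $\mathcal Q(I)$ consist of the dyadic intervals of length $\eta|I|$ that meet $I^*$.

**Lemma 2.** *There is an $\eta$, depending only on the wavelet, with the following property. Let $\mu$ be a probability measure on $[0,1]$, and let $S\subset\{I:\eta|I|\ge1/K\}$. Let $w_I>0$ and $\rho_I\ge0$, with*
$$\sqrt K\sum_j2^{j/2}\max_{I\in S\cap\mathcal D_j}\rho_I\le\eta. \tag{3}$$
*Suppose that for $I\in S$ and $Q\in\mathcal Q(I)$ there is a probability measure $\nu_Q$, supported within distance $\rho_I$ of $Q$, such that*
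$$\nu_Q\le4w_I|Q|^{-1}\mu,\qquad \nu_Q(U)\le4(|U|+\rho_I)/|Q|\quad\text{for all intervals }U.$$
*Then for each $h=a+\sum\delta_I\psi_I$ there is a function $u$ with $\int u\,d\mu=0$ and*
$$\|\delta_S\|_1\le\frac{\|\delta\|_1}{16}+\int uh\,d\mu,\qquad\int u^2d\mu\le C\sum_{I\in S}w_I,\qquad |u|\le C\sum_j2^{j/2}\max_{I\in S\cap\mathcal D_j}w_I.$$

*Proof.* Constants in this proof do not depend on $\eta$. By (3), $\rho_I\le\eta|I|$. Define
$$u_I=\sum_{Q\in\mathcal Q(I)}\Big(\int_Q\psi_I\,dm_K\Big)\frac{d\nu_Q}{d\mu}.$$
This function has $\mu$-mean zero and is supported in an arc of length $C|I|$ around $I$. The supports of the $\nu_Q$ have bounded overlap. Hence, for every arc $U$,
$$|u_I|\le Cw_I|I|^{-1/2},\qquad\int_U|u_I|\,d\mu\le C|I|^{-1/2}(|U|+\rho_I). \tag{4}$$
For the second bound, use the hypothesis on $\nu_Q(U)$ if $|U|\le\eta|I|$, and $\nu_Q(U)\le1$ otherwise.

By (W2),
$$e_{II'}:=\int u_I\psi_{I'}\,d\mu-1_{I=I'}=\sum_Q\int_Q\psi_I(x)\int\{\psi_{I'}(z)-\psi_{I'}(x)\}\,\nu_Q(dz)\,m_K(dx).$$
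If $|I'|\ge\eta|I|$, the contributing $Q$ have total length at most $C\min(|I|,|I'|)$. The Lipschitz bound then gives
$$|e_{II'}|\le C\eta|I|^{1/2}|I'|^{-3/2}\min(|I|,|I'|).$$
If $|I'|<\eta|I|$, then (4) gives
$$|e_{II'}|\le C(|I'|/|I|)^{1/2}+C\sqrt K\,|I|^{-1/2}\rho_I.$$

Fix $I'$. At each level, at most $C\max(1,|I'|/|I|)$ intervals $I$ contribute. The ranges $|I|\le|I'|$, $|I'|<|I|\le|I'|/\eta$ and $|I|>|I'|/\eta$ therefore contribute at most $C\eta$, $C\sqrt\eta$ and $C\sqrt\eta+C\eta$ to $\sum_{I\in S}|e_{II'}|$. Choose $\eta$ so that the total is at most $1/16$.

The function $u=\sum_{I\in S}\operatorname{sgn}(\delta_I)u_I$ then satisfies the first inequality, and (4) gives the third. Finally, (3) and (4) give
$$\int u^2d\mu\le C\sum_{I\in S}w_I|I|^{-1/2}\sum_{I'}|I'|^{-1/2}(|I|+\rho_{I'})\le C\sum_{I\in S}w_I.$$
The inner sum runs over those $I'\in S$ with $|I'|\ge|I|$ for which the supports of $u_{I'}$ and $u_I$ meet. There are at most $C$ of them per level. ∎

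### A.2 Approximation error part

**Lemma 3.** *Let $\tilde f=\alpha+\sum\beta_I\psi_I$ be the mesh interpolant of $f\in\mathcal B^s_q$. Then*
$$\big\|(2^{j\zeta}\|\beta_j\|_q)_j\big\|_q\le C,\qquad\sum_j2^{j/2}\|\beta_j\|_\infty\le C,\qquad\sum_{\text{mesh cells }U}\ \sup_U|f-\tilde f|^2\le C.$$

*Proof.* Let $f_l=\sum_{I'\in\mathcal D_l}b_{I'}\Psi_{I'}$, so that $\beta_I=\sum_l\int\psi_If_l\,dm_K$. Let $I\in\mathcal D_j$, and let $b^*$ be the largest $|b_{I'}|$ among level-$l$ wavelets whose support meets $I^*$. For $l\le j$, Taylor's formula and (W2) bound the $l$th term by $C2^{-(j-l)(r+1/2)}b^*$. For $l>j$, the size bounds give $C2^{(l-j)/2}b^*$. Each $I'$ is counted for at most $C\max(1,2^{j-l})$ intervals $I$, so
$$2^{j\zeta}\|\beta_j\|_q\le C\sum_l2^{-|j-l|\min(r-s,\,s-1/q)}\,2^{l\zeta}\|b_l\|_q.$$
Young's inequality gives the first claim. The second follows because $\zeta>1/2$.

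On a cell, $|f-\tilde f|$ is at most the oscillation of $f$. The oscillations of $f_l$ over the cells have $\ell_2$ norm at most $C2^{l/2}\|b_l\|_2$. This follows from the Lipschitz bound on the wavelets if $l<J$, and from their supremum bound otherwise. Since $2^{l/2}\|b_l\|_2\le2^{-l\{s-\max(1/2,1/q)\}}$, the sum over $l$ converges. ∎

For $w\ge0$, let $\operatorname{med}_Qw$ be the least $t$ with $|\{x\in Q:w(x)>t\}|\le|Q|/2$. Put
$$w_I=\max_{Q\in\mathcal Q(I)}\operatorname{med}_Qw\quad\text{if }\eta|I|\ge1/K,\qquad w_I=\infty\quad\text{otherwise}. \tag{5}$$

**Lemma 4.** *For $\beta$ as in Lemma 3 and $t>0$,*
$$\sum_I\min(|\beta_I|,tw_I)\le C\min\big\{1,\ (t\|w\|_\theta)^{1-\tau}+K^{-(1-\tau)}\big\}.$$

*Proof.* We have $\|\beta_j\|_1\le C2^{-j(s-1/2)}$. This bounds the whole sum by $C$. It also bounds the levels with $\eta|I|<1/K$ by $CK^{-(s-1/2)}\le CK^{-(1-\tau)}$.

Over the remaining levels, define
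$$F(x)=\max_{I\ni x}|I|^{-1/\tau}|\beta_I|,\qquad w^*(x)=\max_{I\ni x}w_I.$$
Lemma 3 gives $\|F\|_{L^q}\le C$. If $w^*(x)>v$, then $\{w>v\}$ fills a fixed fraction of some arc containing $x$. The weak-type Hardy–Littlewood inequality gives $|\{w^*>v\}|\le C|\{w>v\}|$, and so $\|w^*\|_\theta\le C\|w\|_\theta$. The remaining sum is at most
$$\int\sum_j\min\big(2^{-j(s-1/2)}F,\ 2^jtw^*\big)\le C\int F^\tau(tw^*)^{1-\tau}\le C\|F\|_{L^q}^\tau(t\|w^*\|_\theta)^{1-\tau},$$
by summing two geometric series and applying Hölder's inequality. ∎

### A.3 Putting the pieces together

*Proof of Theorem 1.* Take $w(x)=n\min_i|x-x_i|$, so that $\|w\|_\theta\le G_\theta$. Let $\tilde f$ and $\beta$ come from $f^0$ as in Lemma 3. Set $\rho_I=w_I/n$ and $S=\{I:|\beta_I|\ge\Gamma\lambda w_I\}$. By Lemma 3, the left side of (3) is at most $C\sqrt K/(\Gamma n\lambda)$. Thus (3) holds for a sufficiently large constant $\Gamma\ge1$.

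Let $\nu_Q$ be the image, under the map to the nearest design point, of the uniform law on $\{x\in Q:w(x)\le\operatorname{med}_Qw\}$. This set has measure at least $|Q|/2$, and its points move by at most $\rho_I$. Hence $\nu_Q(U)\le2(|U|+2\rho_I)/|Q|$. In particular, each atom is at most $4w_I/(n|Q|)$. Lemma 2 with $\mu=\mu_n$ now gives (2), with $D=\sum_Sw_I$.

By (W1), $\|\psi_I\|_n^2\le CB$. Gaussian tail bounds show that, with probability at least $1-n^{-2}$, the noise condition of Lemma 1 holds and $\bar\varepsilon^2\le C\log n/n$. Lemmas 1 and 3 then give
$$\|\hat f_\lambda-f^0\|_n^2\le C\lambda\sum_I\min(|\beta_I|,\lambda w_I)+C\frac BK+C\frac{\log n}n. \tag{6}$$
Apply Lemma 4, and use $1/K\le C\lambda$, $G_\theta\ge1/2$ and $\log n/n\le C\min(1,\lambda)^2$. ∎

*Proof of the upper bound in Theorem 2.* Some cell contains at least $k$ points with probability at most $K(e\|\pi\|_\infty/k)^k$. For large $n$, therefore, $B\le9\log n/\log\log n$ with probability at least $1-n^{-2}$. On this event Theorem 1 applies with $\lambda=3c_0\lambda_n$. We always have $\|\hat f_\lambda-f^0\|_n\le\|f^0\|_\infty+2\|\varepsilon\|_n$, so the exceptional events contribute $O(1/n)$ to the risk.

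Let $M(x)$ be the $\pi$-mass of the gap between design points that contains $x$. By the probability integral transform, $EM(x)\le2/n$. Hölder's inequality on the $i$th gap gives $\Delta_i^{1+\theta}\le(\int_{\rm gap}\pi)^\theta\int_{\rm gap}\pi^{-\theta}$. Therefore
$$EG_\theta^\theta\le\int E\{nM(x)\}^\theta\,\pi(x)^{-\theta}dx\le2^\theta\int\pi^{-\theta}.$$
Since $1-\tau\le\theta$, Jensen's inequality gives $EG_\theta^{1-\tau}\le(2\|1/\pi\|_\theta)^{1-\tau}$. ∎

## B Proofs for lower bounds and examples

### B.1 Initial results

Here $K$ is the default mesh, $\pi$ is either a fixed bounded density or $\pi_n$, and $\mu$ is its law. Write $\hat e=\hat f_\lambda-f^0$ and $\xi_I=\langle\varepsilon,\psi_I\rangle_n$. The optimality conditions are
$$|\xi_I-\langle\hat e,\psi_I\rangle_n|\le\lambda,\qquad\text{with equality if }\hat\beta_I\ne0. \tag{7}$$
Bickel et al. (2009) use the equality to charge prediction error to active variables, and the next lemma is an instance of the noise barrier of Bellec (2018).

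**Lemma 5.** *There is $c_1>0$, depending only on the wavelet, such that with probability tending to one, $\|\hat e\|_n^2\ge n^{-1/4}$ for all $f^0$ and all $\lambda\le c_1\lambda_n$.*

*Proof.* By (W1) and (W2), each finest-level $\psi_I$ satisfies $|\psi_I|\ge c\sqrt K$ on an interval $U_I$ of length $c/K$. For large $n$ we can choose at least $n/\log n$ such $I$, with disjoint arcs $I^*$ and with $\mu(U_I)\ge c/n$. For fixed $\pi$, this follows from Lebesgue's density theorem applied to $\{\pi\ge1/2\}$. For $\pi_n$, use the interval $|2x-1|\le(\log n)^{-1/2}$.

Let $m=\lceil\log n/(20\log\log n)\rceil$. Each $U_I$ contains at least $m$ points with probability at least $n^{-1/20-o(1)}$. These events are pairwise negatively correlated, since multinomial counts are negatively associated. By Chebyshev's inequality, at least $n^{19/20-o(1)}$ of them occur with probability tending to one.

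Given the design, the corresponding variables $z_I=\sqrt n\,\xi_I/(\sigma\|\psi_I\|_n)$ are independent standard normals. With probability tending to one, at least $n^{9/10-o(1)}$ of them satisfy $z_I^2\ge(\log n)/10$. For these $I$ we have $\|\psi_I\|_n^2\ge cm$, and so $|\xi_I|\ge2c_1\lambda_n$ for a suitable $c_1$. By (7) and Cauchy–Schwarz,
$$\int_{I^*}\hat e^2d\mu_n\ge\frac{\xi_I^2}{4\|\psi_I\|_n^2}=\frac{\sigma^2z_I^2}{4n}.$$
Summing over these disjoint arcs proves the lemma. ∎

For larger $\lambda$ we use signals made of bumps. Split a dyadic interval $Q$ into $H=A+1$ equal parts, and let $P_{Q,l}$ be the middle half of the $l$th part. Put $m_Q=\min_l\mu(P_{Q,l})$. Let $Q^+$ be the closed arc concentric with $Q$ of length $(2A+1)|Q|$.

**Lemma 6.** *For each $n$, let $\mathcal C\subset\mathcal D$ be a family with disjoint arcs $Q^+$, such that $\min_{Q\in\mathcal C}nm_Q\to\infty$. Let $a_Q>0$ satisfy*
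$$a_Q\Big(\|\pi\|_{L^2(Q^+)}+\frac{\log n}{\sqrt n}\Big)\le\lambda_n,\qquad\big\|(a_Q|Q|^{1/q-s})_{Q\in\mathcal C}\big\|_q\le1. \tag{8}$$
*Then, for large $n$, $\mathcal R_n(\pi)\ge c\min\big(n^{-1/4},\sum_Qa_Q^2m_Q\big)$.*

*Proof.* **The signals.** Let $g_{Q,l}$ be a rescaled copy of a fixed smooth bump, supported in the $l$th part of $Q$ and equal to 1 on $P_{Q,l}$. For independent random signs $\omega_{Q,l}$, set
$$f^0=c_2\sum_{Q,l}a_Q\omega_{Q,l}g_{Q,l}.$$
The functions $|Q|^{-1/2}g_{Q,l}$ obey the same support and derivative bounds as $\Psi_Q$, up to constants. The first calculation in Lemma 3, with $\Psi_I\,dx$ in place of $\psi_I\,dm_K$, therefore applies. By (8), it shows that $f^0\in\mathcal B^s_q$ for a small constant $c_2$.

**Discarding noisy points.** Call $I$ *noisy* if $|\xi_I|>c_1\lambda_n/2$. Call a design point *good* if it lies in no arc $I^*$ with $I$ noisy. We have $E(\xi_I^2\mid x_i)\le C(1+\|\pi\|_\infty)/n$, and $x_i$ lies in at most $C\log n$ arcs. By Chebyshev's inequality,
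$$\Pr(x_i\text{ is not good}\mid x_i)\le C(1+\|\pi\|_\infty)\frac{\log\log n}{\log n}\to0,$$
because $\|\pi\|_\infty=O(\sqrt{\log n})$. Let $\Omega_Q$ be the event that each $P_{Q,l}$ contains at least $nm_Q/2$ good points. By the Markov and Chebyshev inequalities, $\Pr(\Omega_Q)\to1$ uniformly in $Q$.

Let $\Omega$ be the event that the conclusion of Lemma 5 holds and that $\mu_n(I^*)\le2\mu(I^*)+C\log n/n$ for all $I$. By Bernstein's inequality, $\Pr(\Omega)\to1$. On $\Omega$, Cauchy–Schwarz, (8) and $|I|\ge1/n$ give
$$\mu_n(I^*)\le C|I|^{1/2}\lambda_n/a_Q\qquad\text{whenever }I^*\subset Q^+. \tag{9}$$
None of these events depends on $\omega$.

**Coarse wavelets cannot match the signs.** On $\Omega_Q$, form $\lceil nm_Q/2\rceil$ disjoint $H$-tuples of good points, each with one point $x_{(l)}$ in each $P_{Q,l}$. By (W3), each tuple has a vector $t\neq0$ such that $\sum_lt_lv(x_{(l)})=0$ for all $v$ in the span of 1 and $\{\psi_I:|I|>|Q|\}$.

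Call the tuple *blocking* if $\omega_{Q,l}t_l\ge0$ for all $l$. This has probability at least $2^{-H}$ over $\omega$. On a blocking tuple, every such $v$ has $\omega_{Q,l}v(x_{(l)})\le0$ for some $l$. Let $T_Q$ be the number of blocking tuples, with $T_Q=0$ off $\Omega_Q$.

**Fine wavelets are too costly.** Work on $\Omega$, and fix any $\lambda>c_1\lambda_n$. Consider the $I$ that are not noisy and satisfy $\hat\beta_I\ne0$, $|I|\le|Q|$ and $I^*\cap Q\ne\emptyset$. For these, (7) gives $|\langle\hat e,\psi_I\rangle_n|\ge c_1\lambda_n/2$. By Cauchy–Schwarz and (9),
$$\int_{I^*}\hat e^2d\mu_n\ge\frac{c\lambda_n^2|I|}{\mu_n(I^*)}\ge ca_Q^2\,\mu_n(I^*).$$
Let $U\subset Q^+$ be the union of these arcs. A minimal subcover has overlap at most two, so $\int_U\hat e^2d\mu_n\ge ca_Q^2\mu_n(U)$.

At good points of $Q\setminus U$, the fit equals $\hat\alpha+\sum_{|I|>|Q|}\hat\beta_I\psi_I$. Each blocking tuple therefore contains a point of $U$, or a point where $|\hat e|\ge c_2a_Q$. It follows that
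$$\int_{Q^+}\hat e^2d\mu_n\ge ca_Q^2T_Q/n.$$

**Averaging.** Put $X=\sum_Qa_Q^2T_Q/n$ and $\Sigma=\sum_Qa_Q^2m_Q$. For large $n$ we have $X\le\Sigma$ and $E(X1_\Omega)\ge c\Sigma$. On $\Omega$,
$$\inf_{\lambda>0}\|\hat e\|_n^2\ge\min(n^{-1/4},cX)\ge cX\min(1,n^{-1/4}/\Sigma).$$
Take expectations over the data and $\omega$. ∎

### B.2 The lower bound in Theorem 2

Let $E_k=\{2^{-k}\le\pi<2^{1-k}\}$ for $k\in\mathbb Z$. Fix finitely many $k$ with $|E_k|>0$, and put
$$\Theta=\sum_k2^{k\theta}|E_k|,\qquad F_k=(2^{k\theta}/\Theta)^{1/q}.$$
Let $\ell_k$ be a power of 2 within a factor two of $(\lambda_n2^k/F_k)^\tau$. Choose compact sets $E_k'\subset E_k\cap(0,1)$ with $|E_k'|\ge|E_k|/2$.

Consider the dyadic $Q$ of length $\ell_k$ that meet $E'_k$ and satisfy
$$|Q^+\setminus E_k|\le|Q|\min\{1/(4H),\ 4^{-k}/\|\pi\|_\infty^2\}.$$
By Lebesgue's density theorem, their total length lies between $|E_k|/4$ and $2|E_k|$ for large $n$. Keep a fixed fraction of them with disjoint $Q^+$. Arcs belonging to different $k$ are also disjoint for large $n$, since the sets $E_k'$ are at positive distance.

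These intervals satisfy $m_Q\ge c2^{-k}\ell_k$ and $\|\pi\|_{L^2(Q^+)}\le C2^{-k}\ell_k^{1/2}$. Take $a_Q=c'\lambda_n2^k\ell_k^{-1/2}$ with $c'$ small. Since $n\ell_k/\log^2n\to\infty$, we have $nm_Q\to\infty$, and the first condition in (8) holds for large $n$. For the second,
$$\sum_Q(a_Q|Q|^{1/q-s})^q\le2\sum_k|E_k|\big(c'\lambda_n2^k\ell_k^{-1/\tau}\big)^q\le(Cc')^q\sum_k|E_k|F_k^q=(Cc')^q\le1,$$
with the usual modification for $q=\infty$. Using $1-\tau+\tau\theta/q=\theta$, we find
$$\sum_Qa_Q^2m_Q\ge c\lambda_n^2\sum_k\frac{2^k|E_k|}{\ell_k}\ge c\lambda_n^{2-\tau}\sum_k2^{k(1-\tau)}F_k^\tau|E_k|=c\lambda_n^{2-\tau}\Theta^{(1-\tau)/\theta}.$$
The right side is $o(n^{-1/4})$. Lemma 6 gives $\liminf\mathcal R_n/\lambda_n^{2-\tau}\ge c\Theta^{(1-\tau)/\theta}$, with $c$ independent of $\pi$ and of the chosen $k$. The supremum of $\Theta$ over finite choices is at least $\int\pi^{-\theta}$. ∎

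### B.3 Proof of Theorem 4

*(a)* For the lower bound, take one interval $Q$ of length $\ell\asymp\lambda_n^{1/(\gamma+\zeta)}$, at distance $(A+1)\ell$ from 0. Then $\pi\asymp\ell^\gamma$ on $Q^+$. Also $nm_Q\asymp n\ell^{\gamma+1}\to\infty$, because $\gamma+1<2(\gamma+\zeta)$. The amplitude $a_Q=c\ell^{\zeta-1/2}$ satisfies (8). Lemma 6 gives $\mathcal R_n\ge c\ell^{2\zeta+\gamma}$, which is the stated order.

For the upper bound, take expectations in (6) with $\lambda=3c_0\lambda_n$, treating the exceptional events as before. By concavity we may replace $w_I$ by $Ew_I$. For $t\le1$ we have $\Pr(\min_i|x-x_i|>t)\le e^{-cnx^\gamma t}$, so $Ew(x)\le Cx^{-\gamma}$. Moreover, $\operatorname{med}_Qw$ is at most $4/|Q|$ times the integral of $w$ over the right three quarters of $Q$. Order $\mathcal D_j$ by distance from $\{0,1\}$. If $\eta2^{-j}\ge1/K$, its $k$th member then has $Ew_I\le C(2^j/k)^\gamma$.

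Put $a_0=\zeta/(\gamma+\zeta)$. Since $\gamma\theta>1$, all $a$ near $a_0$ satisfy $\gamma a>1-(1-a)/q$. The bound $\min(u,v)\le u^{1-a}v^a$ and Hölder's inequality give
$$\sum_{I\in\mathcal D_j}\min(|\beta_I|,\lambda Ew_I)\le C\lambda^a2^{j\gamma a}\|\beta_j\|_q^{1-a}\le C\lambda^{a_0}\big(\lambda2^{j(\gamma+\zeta)}\big)^{a-a_0}.$$
Take $a$ slightly above $a_0$ when the last bracket is at most 1, and slightly below $a_0$ otherwise. The sum over $j$ is then at most $C\lambda^{a_0}$. The finest levels contribute $CK^{-(1-\tau)}\le C\lambda^{a_0}$, since $a_0<1-\tau$. Thus $\mathcal R_n\le C\lambda_n^{1+a_0}$.

*(b)* For large $n$, $B\le C\log n$ with probability at least $1-n^{-2}$. Theorem 1 with $\lambda\asymp\log n/\sqrt n$ gives the upper bound.

For the lower bound, choose $Q$ of length $\asymp1/\log n$ containing a point where $\pi_n=n^{-1/2}$. Such points stay away from 0 and 1. Since $\log\pi_n$ has Lipschitz constant $4\log n$, we have $\pi_n\asymp n^{-1/2}$ on $Q^+$. Apply Lemma 6 with $a_Q=c(\log n)^{-s}$. ∎

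### B.4 Proof of Proposition 1

Let $I_0=(0,1]$, and choose disjoint closed intervals $U,U'\subset(0,1)$ on which $\Psi_{I_0}>0$. Let $f^0\ge0$ be a nonzero smooth bump supported in $U'$. Put $m=\sqrt n$. Place design points at $1/m,\dots,m/m$, and spread the others evenly over $U$. Write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for averages over the first $m$ points.

With probability tending to one, $|\langle\varepsilon-\bar\varepsilon,\psi_I\rangle_n|\le\lambda v_I/2$ for all $I$, and $\bar\varepsilon^2\le1/m$. Comparing the objective at $\hat f$ and at zero gives
$$\frac\lambda2\sum_Iv_I|\hat\beta_I|\le\|f^0\|_n^2+\bar\varepsilon^2\le C/m.$$
Hence $\sum_Iv_I|\hat\beta_I|\le C/\sqrt{\log n}$.

Let $g=\psi_{I_0}-\langle\psi_{I_0},1\rangle_m$. We claim that $|\langle g,\psi_I\rangle_m|\le Cv_I$ for all $I$. Note that $v_I\ge m^{-1/2}\|\psi_I\|_m$, and let $C'$ be a large constant.

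- For $I=I_0$, the claim holds because $v_{I_0}\ge c$.
- For $|I|\le C'/m$, it follows from Cauchy–Schwarz on $I^*$.
- For the other $I$, we use that the averages of a function over the $m$-grid and over the mesh differ by at most its total variation divided by $m$. By (W1) and (W2), this gives $\|\psi_I\|_m^2\ge1/2$ and $|\langle g,\psi_I\rangle_m|\le C|I|^{-1/2}/m\le Cm^{-1/2}$.

Thus $\langle g,\hat f\rangle_m\to0$, whereas $\langle g,f^0\rangle_m\to\int\Psi_{I_0}f^0>0$. Therefore $\|\hat f-f^0\|_n^2\ge m^{-1}\|\hat f-f^0\|_m^2\ge c/m$. ∎

## C Proofs for additive `waveMesh`

### C.1 Initial results

Define $\varphi(z)=\int_0^1(1-\cos vz)v^{-2}dv$. Then $\varphi(z)\asymp\min(z^2,|z|)$ and $\varphi(z)\le z^2/2$. Also $|\varphi'|\le2$, since $\varphi'$ is the sine integral. The next lemma is a Rosenthal-type inequality.

**Lemma 7.** *Let $Z_1,\dots,Z_p$ be independent, each the difference of two independent identically distributed variables. Let $\Sigma=\sum_kE\varphi(Z_k)<\infty$. Then $E\varphi(\sum_kZ_k)\ge\Sigma/(1+C\Sigma)$ for an absolute constant $C$.*

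*Proof.* The characteristic functions $\chi_k$ take values in $[0,1]$. Put $Y=\sum_k(1-\chi_k)$, so that $\Sigma=\int_0^1Y(v)v^{-2}dv$. For $0\le v\le1$ we have $1-\cos vz\le C\varphi(z)$, and hence $Y(v)\le C\Sigma$. Therefore
$$1-\prod_k\chi_k\ge1-e^{-Y}\ge\frac Y{1+C\Sigma}.$$
Integrate against $v^{-2}dv$ over $[0,1]$. ∎

### C.2 Verifying the compatibility condition

Put $\lambda_0=\sqrt{(B+K\Lambda/n)\Lambda/n}$ and $t=\Gamma\lambda$, for a constant $\Gamma\ge1$ chosen below. For $k\in S^*$, define $w_{k,I}$ by (5) with $w=1/\pi_k$. Let $\beta$ be the coefficients of $\tilde f$, and set
$$S=\{(k,I):k\in S^*,\ |\beta_{k,I}|\ge tw_{k,I}\},\qquad D=\sum_Sw_{k,I}.$$
Jensen's inequality gives $\|1/\pi_k\|_{\theta_k}\ge1$. By Lemma 4,
$$t^2D+t\|\beta_{S^c}\|_1\le C\Gamma^2\mathcal E. \tag{10}$$
Once $\Gamma$ is fixed, we choose $c$ in Theorem 3 so that $t^2D\le1$. We now prove (2), and may assume $S\neq\emptyset$.

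Let $h=a+\sum_kh_k$ have coefficients $\delta$. For $k\in S^*$, apply Lemma 2 to the measure $\pi_k\,dx$, with $\rho_I=0$ and with $\nu_Q$ uniform on $\{x\in Q:1/\pi_k\le\operatorname{med}_Q(1/\pi_k)\}$. By Lemma 3, the resulting function $u_k$ satisfies $|tu_k|\le C$.

Let $x,x'$ be independent covariate vectors, and put $Z_k=h_k(x_k)-h_k(x_k')$ and $Z=\sum_kZ_k$. Write $E_0$ for expectation when both vectors have law $P_0$, and $E$ when both have law $P$. Since $u_k$ is centered, $\int u_kh_k\pi_k=E_0\{u_k(x_k)Z_k\}$. Considering $|Z_k|\le1$ and $|Z_k|>1$ separately gives $|tu_kZ_k|\le t^2u_k^2+C\varphi(Z_k)$. Summing over $k$,
$$t\|\delta_S\|_1\le\frac t{16}\|\delta\|_1+C_1t^2D+C_1\sum_kE_0\varphi(Z_k), \tag{11}$$
where $C_1$ does not depend on $\Gamma$.

By homogeneity, it suffices to prove (2) when $\|\delta\|_1=N:=16C_1tD$ and $\|\delta_S\|_1>N/4$. In that case (11) gives $\sum_kE_0\varphi(Z_k)\ge2t^2D$. Since $t^2D\le1$, Lemma 7 yields
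$$E\varphi(Z)\ge\kappa^2E_0\varphi(Z)\ge c_3t^2D,$$
where $c_3$ does not depend on $\Gamma$.

Split the sample into $\lfloor n/2\rfloor$ pairs $(x,x')$, and let $\hat E$ denote the average over pairs. Put $V=\sup_{\|\delta\|_1\le N}|(\hat E-E)\varphi(Z)|$. We use symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). The latter states that composing with a 1-Lipschitz function vanishing at zero increases each $L^\Lambda$ norm of a Rademacher supremum by a factor of at most two. With Rademacher signs $\epsilon$ attached to the pairs,
$$\|V\|_{L^\Lambda}\le CN\Big\|\max_{k,I}\big|\hat E[\epsilon\{\psi_I(x_k)-\psi_I(x_k')\}]\big|\Big\|_{L^\Lambda}\le CN\lambda_0.$$
The last step is Bernstein's inequality: there are at most $2e^\Lambda$ averages, and their terms have variance at most $CB$ and size at most $C\sqrt K$.

By Markov's inequality, $V\le CN\lambda_0\le Ct^2D/\Gamma$ with probability at least $1-1/n$. Choose $\Gamma$ so that this is at most $c_3t^2D/2$. Then
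$$c_3t^2D/2\le\hat E\varphi(Z)\le3\|h\|_n^2,$$
and so $\|\delta_S\|_1\le N\le C\sqrt D\|h\|_n$. This proves (2).

### C.3 Proof of Theorem 3

By Bernstein's inequality, with probability at least $1-1/n$, every column has squared empirical norm at most $C(B+K\Lambda/n)$. Given this, with probability at least $1-1/n$, the noise condition of Lemma 1 holds and $\bar\varepsilon^2\le\lambda^2\le\mathcal E$. Apply Lemma 1 to $\tilde f+a$, use (10), and minimize over $a$. This gives the stated bound.

For independent covariates, take $a=E(f^0-\tilde f)$. The expected approximation term is then at most $\sum_{k\in S^*}\operatorname{Var}(f_k-\tilde f_k)$, which is at most $CB|S^*|/K$ by Lemma 3. ∎
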